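# On Unbalanced Optimal Transport Maps: Sharp Approximation Error for Bounded Source Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbalanced Optimal Transport (UOT) replaces the marginal constraints of Optimal Transport (OT) by Kullback–Leibler penalties of weight $\tau$. Nguyen, Nguyen, Zhou and Nguyen showed that, for measures with $n$ atoms, a UOT plan violates the constraints by $O(n/\tau)$. We determine how far the UOT *map* can be from the OT map. We consider the squared Euclidean cost on the unit ball of $\mathbb R^d$, a source whose density is bounded by a sufficiently large constant, and a target with at most $n$ atoms. Up to factors depending only on $d$ and the density bound, the worst-case mean squared error is the smaller of $n/\tau$ and

$$\tau^{-1}\ \ (d=1),\qquad \tau^{-2/3}\ \ (d=2),\qquad \frac{\tau^{-1/2}}{\log\tau}\ \ (d=3),\qquad \tau^{-1/2}\ \ (d\ge4).$$

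The same law holds for sources on sufficiently fine grids. The lower bounds come from targets placed along a stretched Peano curve, on which a marginal error of order $1/\tau$ reassigns that much mass at every atom. The proof also gives the sharp modulus of continuity of Brenier maps from bounded densities with respect to total variation of the target. In the plane its $L^2$ exponent is $1/3$, which improves on the exponent $1/4$ implied by the known sharp Wasserstein estimate.

## 1 Introduction

UOT (Chizat et al., 2018; Liero et al., 2018) is often solved in place of OT because it has no marginal constraints and is less sensitive to outliers. The two problems agree in the limit of a large penalty. Nguyen et al. (2023) quantified this limit for finite measures. They bounded the marginal violation and the gap between the optimal values, and they rounded a UOT plan to a feasible plan of nearly optimal cost. This paper asks whether the UOT plan also sends mass to the right places.

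**Notations:** $B$ is the closed unit ball of $\mathbb R^d$, and $c(x,y)=|x-y|^2$. We write $\|\cdot\|$ for the total variation norm, which is the $\ell_1$ norm for finitely supported measures. For $\mu'=t\mu$ we set $\mathbf{KL}(\mu'\|\mu)=\int(t\log t-t+1)\,d\mu$, and the divergence is infinite if $\mu'$ has no such density. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $d$ and, in upper bounds, on the density bound $M$.

**Unbalanced Optimal Transport:** Given probability measures $\mu,\nu$ and $\tau>0$, a UOT plan $\gamma_\tau$ minimizes

$$F_\tau(\gamma')=\int c\,d\gamma'+\tau\,\mathbf{KL}(\mu'\|\mu)+\tau\,\mathbf{KL}(\nu'\|\nu)\tag{1}$$

over finite nonnegative measures $\gamma'$, where $\mu',\nu'$ are the marginals of $\gamma'$. An OT plan $\gamma$ minimizes $\int c\,d\gamma$ among couplings of $\mu$ and $\nu$.

**Definition 1.** For a plan $\gamma'$ on $B\times B$, fix conditional laws $\gamma'_x$ of $y$ given $x$, and let $T_{\gamma'}(x)=\int y\,d\gamma'_x(y)$. Its *map error* relative to an OT plan $\gamma$ is

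$$\mathrm{Err}(\gamma')=\int|T_{\gamma'}-T_\gamma|^2\,d\mu .$$

If $\mu$ has a density, $T_\gamma$ is the map of Brenier (1991). For finite measures it is the barycentric map used in color transfer (Blondel et al., 2018).

### 1.1 Open Problems and Motivation

**Approximation of the transport itself:** Nguyen et al. (2023, Section 4.3) bound the marginal violation by $2n\|C\|_\infty/\tau$ for an $n\times n$ cost matrix $C$, and they choose $\tau$ proportional to $n$ for OT retrieval. A routine argument removes $n$ from this bound (Lemma 3). However, a plan with nearly correct marginals and nearly optimal cost may be far from every optimal plan. It remains to decide whether $n$ is needed for the map, and which rate holds uniformly in $n$.

**Limits of existing stability bounds:** For targets on $n$ fixed points, Bansil and Kitagawa (2022) show that changing the weights by $\delta$ reassigns mass $O(n\delta)$. For arbitrary targets and a bounded source density, Mérigot (2026) proves that the Brenier map changes by $O(W_1^{1/4})$ in $L^2$, improving the exponent $1/5$ of Cazelles et al. (2026). Ford (2026) allows both marginals to vary. Combined with Lemma 3, these results give $\mathrm{Err}(\gamma_\tau)\lesssim\min\{n/\tau,\tau^{-1/2}\}$. This is the best earlier bound we know for $d\ge2$.

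**Lack of lower bounds:** The exponent $1/4$ is sharp for $W_1$ (Letrouit, 2025), but the example proving this *moves* atoms. UOT only reweights atoms, and its own dual potentials dictate the new weights. That example therefore gives no lower bound for UOT.

### 1.2 Contributions

For $0<\delta\le1/2$, $\tau\ge2$ and $n\in\{2,3,\dots,\infty\}$, define

$$\omega_d(\delta)=\begin{cases}\delta,&d=1,\\ \delta^{2/3},&d=2,\\ \delta^{1/2}/\log(1/\delta),&d=3,\\ \delta^{1/2},&d\ge4,\end{cases}\qquad\quad \Phi_d(n,\tau)=\min\Big\{\frac n\tau,\ \omega_d\Big(\frac1\tau\Big)\Big\}.$$

All our results concern the squared Euclidean cost and measures on $B$.

- We construct sources of bounded density and targets with at most $n$ atoms for which $\mathrm{Err}(\gamma_\tau)\gtrsim\Phi_d(n,\tau)$ (Theorem 14). The factor $n$ is thus necessary up to $n\asymp\tau^{1/3}$ for $d=2$, up to $n\asymp\sqrt\tau/\log\tau$ for $d=3$, and up to $n\asymp\sqrt\tau$ for $d\ge4$.
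- We prove the matching upper bound, with an additional term $h$ for histograms of mesh $h$ (Theorem 9). It improves the earlier bound in dimensions two and three.
- We show that the lower bound survives the usual rounding step once $\tau\Phi_d$ is large (Corollary 16). For $d\ge2$, a single pair of measures attains the rate $\omega_d(1/\tau)$ along a sequence of penalties, up to an arbitrarily slowly vanishing factor (Corollary 18).
- We identify $\sqrt{\omega_d}$ as the sharp $L^2$ modulus of Brenier maps from bounded densities under total variation perturbations of the target (Corollary 17).

**Table 1.** Worst-case map error for bounded source densities and arbitrary targets.

| Dimension | Bound implied by earlier work | Sharp order | Order of $\tau$ needed for $\mathrm{Err}\le\varepsilon^2$ |
|---|---|---|---|
| $1$ | $\tau^{-1}$ (elementary) | $\tau^{-1}$ | $\varepsilon^{-2}$ |
| $2$ | $\tau^{-1/2}$ | $\tau^{-2/3}$ | $\varepsilon^{-3}$ |
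| $3$ | $\tau^{-1/2}$ | $\tau^{-1/2}/\log\tau$ | $\varepsilon^{-4}/\log^2(1/\varepsilon)$ |
| $\ge4$ | $\tau^{-1/2}$ | $\tau^{-1/2}$ | $\varepsilon^{-4}$ |

**Paper Organization:** Section 2 collects standard facts. Section 3 proves the upper bound, and Section 4 gives the examples and their consequences. Section 5 concludes. Two proofs are deferred to the appendices.

## 2 Background

### 2.1 Potentials of Standard OT

Let $\gamma$ be a nonzero plan on $B\times B$ that is optimal between its marginals. By Kantorovich duality (Villani, 2009, Theorem 5.10), there are convex $1$-Lipschitz functions on $\mathbb R^d$,

$$\varphi(x)=\max_{y\in B}\{x\cdot y-\psi(y)\},\qquad \psi(y)=\max_{x\in B}\{x\cdot y-\varphi(x)\},$$

such that

$$G(x,y):=\varphi(x)+\psi(y)-x\cdot y\ \ge0\ \text{ on }\mathbb R^d\times B,\qquad G=0\quad\gamma\text{-a.e.}\tag{2}$$

We normalize $\varphi(0)=0$, so that $|\varphi|\le1$ and $0\le\psi\le2$ on $B$.

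### 2.2 Optimality and Marginals of UOT

UOT plans exist for compactly supported measures (Liero et al., 2018). We will use the sufficient half of the usual optimality conditions.

**Lemma 2.** *Let $\mu,\nu$ be finite measures carried by bounded Borel sets $X,Y$. Let $u,v$ be bounded Borel functions with $u(x)+v(y)\le c(x,y)$ on $X\times Y$. Suppose that for each $x$ equality holds at exactly one point $y=S(x)$, where $S$ is Borel, and that*

$$S_\#(e^{-u/\tau}\mu)=e^{-v/\tau}\nu .$$

*Then $(\mathrm{id},S)_\#(e^{-u/\tau}\mu)$ is the unique minimizer of (1).*

*Proof.* For $t\ge0$ we have $\tau(t\log t-t+1)+ut\ge\tau(1-e^{-u/\tau})$, with equality only at $t=e^{-u/\tau}$. Every plan of finite objective therefore satisfies

$$F_\tau(\gamma')\ge\int(c-u-v)\,d\gamma'+\tau\int(1-e^{-u/\tau})\,d\mu+\tau\int(1-e^{-v/\tau})\,d\nu .$$

The objective equals the sum of the last two terms exactly when $\gamma'$ lies on the graph of $S$ and has marginals $e^{-u/\tau}\mu$ and $e^{-v/\tau}\nu$. ∎

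**Lemma 3.** *Let $\mu,\nu$ be probability measures on $B$. Every UOT plan $\gamma_\tau$ has mass at most one and is optimal between its marginals $\mu',\nu'$. Moreover,*

$$\|\mu'-\mu\|+\|\nu'-\nu\|\le32/\tau .$$

*Proof.* Optimality between the marginals is immediate from (1). If the mass were $p>1$, Jensen's inequality would give $\frac{d}{dt}F_\tau(t\gamma_\tau)|_{t=1}\ge2\tau p\log p>0$, contradicting minimality.

Let $\delta$ be the marginal violation and $K$ the sum of the two divergences. From $t\log t-t+1\ge(\sqrt t-1)^2$ and Cauchy–Schwarz we get $\|\mu'-\mu\|^2\le4\,\mathbf{KL}(\mu'\|\mu)$, and likewise for $\nu$. Thus $\delta^2\le8K$.

Take the potentials of an OT plan $\gamma$. The functions $u=|x|^2-2\varphi$ and $v=|y|^2-2\psi$ are bounded by $4$ in absolute value on $B$. They satisfy $u+v\le c$, with equality $\gamma$-a.e. Hence $\int c\,d\gamma_\tau\ge\int c\,d\gamma-4\delta$. Since $F_\tau(\gamma_\tau)\le\int c\,d\gamma$, we obtain $\tau K\le4\delta$, and so $\delta\le32/\tau$. ∎

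## 3 Upper Bound on the Approximation Error

In this section we compare two optimal plans whose marginals are close in total variation. Section 3.1 fixes the assumptions, Section 3.2 bounds the mass that the two plans send to distant points, and Section 3.3 deduces the error bound.

### 3.1 List of Quantities and Assumptions

- **(A1)** $\mu$ and $\nu$ are probability measures on $B$.
- **(A2)** $\mu(Q)\le Mr^d$ for every axis-parallel cube $Q$ of side $r>0$ with $r\ge h$.
- **(A3)** $\nu$ is carried by at most $n$ points. The value $n=\infty$ imposes no restriction.

For $h=0$, (A2) says that $\mu$ has density at most $M$. For $h>0$, it includes histograms on $h\mathbb Z^d$ whose atoms have mass $O(h^d)$. Note that $n$ counts only the target atoms.

Let $\gamma$ be an OT plan. Let $\gamma'$ be a plan on $B\times B$ that is optimal between its marginals $\mu',\nu'$, where

$$\|\mu-\mu'\|+\|\nu-\nu'\|\le\delta\le1/2.\tag{3}$$

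Write $\varphi,\psi,G$ and $\varphi',\psi',G'$ for the functions in (2). Put $f=\varphi'-\varphi$ and $g=\psi-\psi'$. Both are $2$-Lipschitz, and

$$G'(x,p)-G(x,p)=f(x)-g(p).\tag{4}$$

We glue the two plans along their common source mass:

$$\pi(dx,dy,dy')=(\mu\wedge\mu')(dx)\,\gamma_x(dy)\,\gamma'_x(dy').$$

This measure is carried by the compact set $\Sigma=\{(x,y,y')\in B^3:G(x,y)=G'(x,y')=0\}$, and all events below are subsets of $\Sigma$. On $\Sigma$, identity (4) gives

$$g(y)\le f(x)\le g(y'),\qquad \Delta:=g(y')-g(y)=G(x,y')+G'(x,y)\in[0,4].\tag{5}$$

We call $\Delta$ the *gain* of the triple. By Jensen's inequality,

$$\mathrm{Err}(\gamma')\le4\delta+\int|y-y'|^2\,d\pi.\tag{6}$$

Finally, for $d\ge2$ and $0<\varepsilon\le4$, let

$$K_2(\varepsilon)=\varepsilon^{-1/2},\qquad K_3(\varepsilon)=\frac1{\varepsilon\log^2(e^6/\varepsilon)},\qquad K_d(\varepsilon)=\frac1\varepsilon\quad(d\ge4).$$

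In each case $\sqrt\varepsilon\,K_d(\varepsilon)$ is nonincreasing and $\varepsilon K_d(\varepsilon)$ is nondecreasing.

### 3.2 Properties of a Pair of Optimal Plans

The first lemma shows that little mass crosses any one level of $g$.

**Lemma 4.** *The $y$-marginal and the $y'$-marginal of $\pi$ differ by at most $\delta$ in total variation. Consequently $\pi\big(g(y)\le s<g(y')\big)\le\delta$ for every $s\in\mathbb R$.*

*Proof.* The two marginals are within $\|\mu-\mu\wedge\mu'\|$ of $\nu$ and within $\|\mu'-\mu\wedge\mu'\|$ of $\nu'$, respectively. These two quantities sum to $\|\mu-\mu'\|$, which proves the first claim. Since $g(y)\le g(y')$, the measure in the second claim equals $\pi(g(y')>s)-\pi(g(y)>s)$. ∎

A large displacement with a small gain can occur only near the singular set of $\varphi$. Estimates of this type are due to Carlier et al. (2025) and underlie the Wasserstein bounds quoted above. We prove the version needed for (A2).

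**Lemma 5.** *For $\varepsilon>0$ and $0<\lambda\le2$,*

$$\pi\big(|y-y'|\ge\lambda,\ \Delta\le\varepsilon\big)\lesssim\varepsilon/\lambda^2+h/\lambda .$$

*Proof.* Let $E$ be the compact set of points $x$ occurring in this event, and put $s=2\varepsilon/\lambda+h$. It suffices to show $\mu(E)\lesssim s/\lambda$, and we may assume $s\le1$. With $r=2\sqrt d\,s$, define

$$D(z)=\sum_{i=1}^d\big(\varphi(z+re_i)+\varphi(z-re_i)-2\varphi(z)\big)\ge0 .$$

A second difference of step $r$ of a $1$-Lipschitz function has integral at most $2r^2$ over any interval. Hence $\int_{[-2,2]^d}D\lesssim s^2$.

Take a triple in the event and let $\xi=(y-y')/|y-y'|$. Since $G(x,y)=0$ and $G(x,y')\le\varepsilon$, applying (2) at $(x+s\xi,y)$ and $(x-s\xi,y')$ gives

$$\varphi(x+s\xi)+\varphi(x-s\xi)-2\varphi(x)\ge s\lambda-\varepsilon\ge s\lambda/2.\tag{7}$$

Now let $|z-x|\le s$, and subtract from $\varphi$ a supporting affine function at $z$. The result is nonnegative and is at most $D(z)$ at the points $z\pm re_i$. By convexity it is at most $D(z)$ on their convex hull, which contains $B(z,2s)$. The left side of (7) is therefore at most $2D(z)$.

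Thus $D\ge s\lambda/4$ on $B(x,s)$ for every $x\in E$. By Fubini's theorem and (A2),

$$\mu(E)\,s^{d+1}\lambda\lesssim\int_{[-2,2]^d}D(z)\,\mu(B(z,s))\,dz\lesssim s^{d+2}.\qquad∎$$

For larger gains we count the levels of $g$ that a large displacement can cross. This is a count of nearly critical values of $f$, in the spirit of Yomdin (1983). Dimension three requires the following packing estimate, proved in Appendix A. It is a quantitative relative of the planar Morse–Sard theorem (see Pavlica and Zajíček, 2006).

**Lemma 6.** *If $z_1,\dots,z_N$ lie in a planar square of side $D$ and $|z_i-z_j|^2\ge|i-j|$ for all $i,j$, then $N\log^2N\lesssim D^2$.*

The next lemma is the main step of the upper bound. A long segment $[y,y']$ must meet one of a few fixed hyperplanes, which reduces the count to dimension $d-1$.

**Lemma 7.** *For $d\ge2$, $0<\varepsilon\le4$ and $0<\lambda\le1$,*

$$\pi\big(|y-y'|\ge\lambda,\ \varepsilon\le\Delta<2\varepsilon\big)\lesssim\delta K_d(\varepsilon)/\lambda .$$

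*Proof.* In this event, the segment $[y,y']$ meets a hyperplane on which one coordinate equals an integer multiple of $\lambda/\sqrt d$. Only $O(1/\lambda)$ such hyperplanes meet $B$. Fix one of them, $H$, and let $E_H$ be the corresponding part of the event. We show that $\pi(E_H)\lesssim\delta K_d(\varepsilon)$.

Choose a maximal family of triples $(x_i,y_i,y_i')\in E_H$, $1\le i\le N$, whose values $f(x_i)$ are pairwise at least $5\varepsilon$ apart. Order them by these values, and pick $p_i\in[y_i,y_i']\cap H$. The convex function $(G+G')(x_i,\cdot)$ equals the gain at both $y_i$ and $y'_i$, so

$$(G+G')(x_i,p_i)\le2\varepsilon.\tag{8}$$

By (4) and the nonnegativity of $G$ and $G'$,

$$\begin{aligned}f(x_i)-f(x_j)&=(G'-G)(x_i,p_j)-(G'-G)(x_j,p_j)\\&\le G'(x_i,p_j)+G'(x_j,p_i)+G(x_j,p_j)\\&=(x_i-x_j)\cdot(p_i-p_j)+G'(x_i,p_i)+(G+G')(x_j,p_j).\end{aligned}$$

For $i>j$ the left side is at least $5\varepsilon(i-j)$. By (8), it follows that $(x_i-x_j)\cdot(p_i-p_j)\ge\varepsilon(i-j)$.

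We now use the change of variables of Minty (1962). Let $z_i\in[-2,2]^{d-1}$ be $x_i+p_i$ with the coordinate normal to $H$ deleted. That coordinate of $p_i-p_j$ vanishes, so

$$|z_i-z_j|^2\ge4(x_i-x_j)\cdot(p_i-p_j)\ge4\varepsilon|i-j|.\tag{9}$$

We claim that $N\lesssim K_d(\varepsilon)$.

- If $d=2$, the $z_i$ are $2\sqrt\varepsilon$-separated points of $[-2,2]$.
- If $d=3$, Lemma 6 and (9) give $N\log^2N\lesssim1/\varepsilon$. The claim follows by treating $N\le(e^6/\varepsilon)^{1/2}$ and $N>(e^6/\varepsilon)^{1/2}$ separately.
- If $d\ge4$, it suffices that $f(B)$ has length at most $4$.

By maximality and (5), the interval $[g(y),g(y'))$ of every triple in $E_H$ lies in $U=\bigcup_i[f(x_i)-7\varepsilon,f(x_i)+7\varepsilon]$. Each such interval has length at least $\varepsilon$. Integrating Lemma 4 over $s\in U$ gives $\varepsilon\,\pi(E_H)\le14\varepsilon N\delta$. ∎

### 3.3 Approximation of the OT Map

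**Theorem 8.** *Assume (A1) and (A2), and let $\gamma'$ be a plan on $B\times B$ that is optimal between marginals satisfying (3). Then*

$$\mathrm{Err}(\gamma')\lesssim\omega_d(\delta)+h .$$

*If $\nu$ and $\nu'$ are carried by a common set of $n$ points, then also $\mathrm{Err}(\gamma')\lesssim n\delta+h$.*

*Proof.* Since $\mathrm{Err}\le4$, we may assume $\delta\le1/e$. By (6), it suffices to bound

$$\int|y-y'|^2d\pi=\int_0^22\lambda P(\lambda)\,d\lambda,\qquad P(\lambda):=\pi(|y-y'|\ge\lambda).$$

*Dimension $d\ge2$.* Let $0<\lambda,\varepsilon\le1$. Apply Lemma 5 at $\varepsilon$ and Lemma 7 at $\varepsilon,2\varepsilon,4\varepsilon,\dots$. Because $K_d(2^i\varepsilon)\le2^{-i/2}K_d(\varepsilon)$, we obtain

$$P(\lambda)\lesssim\frac\varepsilon{\lambda^2}+\frac h\lambda+\frac{\delta K_d(\varepsilon)}\lambda .$$

Write $\omega=\omega_d(\delta)$. The definitions give $\delta K_d(\omega)\lesssim\omega$. Choose $\varepsilon=\omega\sqrt\lambda$, so that $K_d(\varepsilon)\le\lambda^{-1/2}K_d(\omega)$. Then

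$$P(\lambda)\lesssim\omega\lambda^{-3/2}+h\lambda^{-1}.$$

Integrating, with $P(\lambda)\le P(1)$ for $\lambda\ge1$, gives the bound $\omega+h$.

*Dimension $d=1$.* For $s\in[-1,1]$, let $E_+=\{y\le s<y'\}$ and $E_-=\{y'\le s<y\}$. Lemma 4 gives $|\pi(E_+)-\pi(E_-)|\le\delta$.

Suppose triples with first coordinates $x_+$ and $x_-$ lie in $E_+$ and $E_-$. The zero sets of $G$ and $G'$ are monotone, which forces $x_+\le x_-$ and $x_-\le x_+$. So either one event is empty, or both lie over a single point, whose mass is at most $Mh$. Hence $\pi(E_+)+\pi(E_-)\le\delta+2Mh$. Integrating in $s$ gives $\int|y-y'|\,d\pi\lesssim\delta+h$, which suffices.

*Targets on $n$ points.* Applying Lemma 4 at the $n$ values of $g$ gives $\pi(\Delta>0)\le n\delta$. Letting $\varepsilon\downarrow0$ in Lemma 5 shows that $\{\Delta=0\}$ contributes $O(h)$. For $h=0$ and a fixed source, this recovers the bound of Bansil and Kitagawa (2022). ∎

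**Theorem 9.** *Under (A1)–(A3), for every $\tau\ge2$, every OT plan and every UOT plan $\gamma_\tau$,*

$$\mathrm{Err}(\gamma_\tau)\lesssim\Phi_d(n,\tau)+h .$$

*Proof.* For $\tau<64$ use $\mathrm{Err}\le4$. Otherwise Lemma 3 allows us to apply Theorem 8 with $\delta=32/\tau$. The second marginal of $\gamma_\tau$ is absolutely continuous with respect to $\nu$, and $\omega_d(32/\tau)\lesssim\omega_d(1/\tau)$. ∎

## 4 Lower Bound on the Approximation Error

The examples consist of a chain of targets $y_0,\dots,y_N$ that alternate between two parallel hyperplanes. A large source mass lies at each end of the chain. UOT creates a surplus of order $1/\tau$ at one end and a deficit at the other, and the surplus is passed along the chain through thin slabs of source mass. Each slab changes its destination by a distance of order one, so the error is of order $N/\tau$.

The difficulty is to make $N$ large while keeping the density bounded and preventing shortcuts along the chain. Section 4.1 solves this geometric problem, and Section 4.2 turns the solution into a UOT instance.

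### 4.1 Lattice Paths without Shortcuts

**Definition 10.** For $m\ge1$ and $\sigma>0$, an *$(m,L,\sigma)$-path* is a sequence $t_0,\dots,t_N\in\{0,\dots,L\}^m$ with unit steps, from $t_0=0$ to $t_N=(L,\dots,L)$, such that

$$|t_i-t_j|^2\ge\sigma|i-j|\qquad\text{for all }i,j.\tag{10}$$

We also allow the *trivial path*, with $m=0$ and $N=L=\sigma=1$, for which (10) is not required.

We obtain such paths by inserting gaps at every scale into the curve of Peano (1890). The idea of an arc running through well-separated nested cubes comes from the construction of Whitney (1935).

**Lemma 11.** *Let $m\in\{1,2,3\}$ and $k\ge1$, and put $s=1$, $k^{-2}$, $3^{-k}$ for $m=1,2,3$, respectively. There is an $(m,L,s/137)$-path with $L\asymp3^k$ and $3^{mk}-1\le N\le5\cdot3^{mk}$.*

*Proof.* The Peano path $P_k$ visits every point of $\{0,\dots,3^k-1\}^m$ once, runs from the origin to the opposite corner, and visits the points of each triadic cube consecutively. Explicitly, $P_1$ is the back-and-forth ordering of $\{0,1,2\}^m$. The path $P_{k+1}$ visits its $3^m$ blocks in the order $P_1$. In block $a$ it uses $P_k$, reflected in each coordinate $r$ for which $\sum_{r'\ne r}a_{r'}$ is odd.

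Say that a coordinate interval $[i-1,i]$ has *level* $\ell$ if $3^\ell$ is the largest power of $3$ dividing $i$. In every coordinate, stretch each interval of level $\ell$ to length

$$g_\ell=\big\lceil\sqrt s\,3^{m\ell/2}\big\rceil,\qquad0\le\ell<k .$$

These lengths are nondecreasing, and $g_0=1$. Subdivide the stretched edges of $P_k$ into unit steps. This gives a self-avoiding lattice path with

$$3^k-1\le L\le\sum_{\ell<k}3^{k-\ell}\big(1+\sqrt s\,3^{m\ell/2}\big)\lesssim3^k .$$

Call the image of a triadic cube with $3^\ell$ points per side an *$\ell$-cube*. An edge of level $i$ joins two different $i$-cubes, so an $\ell$-cube contains at most $3^{m(\ell-i)}$ such edges. The length of the path inside an $\ell$-cube is therefore at most

$$\sum_{i<\ell}3^{m(\ell-i)}\cdot2\cdot3^{mi/2}\le5\cdot3^{m\ell}.\tag{11}$$

Taking $\ell=k$ gives the upper bound on $N$. The lower bound is the number of edges of $P_k$.

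It remains to prove (10). Let $p=t_i$, $q=t_j$ and $D=|p-q|\ge1$. If $p,q$ lie on one stretched edge, then $|i-j|=D$. Otherwise let them lie on distinct stretched edges $E,E'$.

Let $\ell$ be the least index with $g_\ell>D$, or $\ell=k$ if there is none. Then $\ell\ge1$ and $g_{\ell-1}\le D$, so $3^{m\ell}\le27D^2/s$. Moreover, two stretched grid points at distance at most $D$ belong to the same $\ell$-cube.

Suppose first that $E,E'$ are parallel and project to the same interval on their common axis. Their lower endpoints are within distance $D$, so they lie in one $\ell$-cube. The same holds for their upper endpoints. At most one edge of the path joins two given distinct $\ell$-cubes, so these two cubes coincide. By (11), $|i-j|\le5\cdot3^{m\ell}$.

In the remaining case, the coordinate of $q$ along $E$ is not interior to the projection of $E$. The endpoint $\bar p$ of $E$ nearest to $q$ thus lies in the coordinate box spanned by $p$ and $q$. Since $\bar p$ is a stretched grid point, the endpoint $\bar q$ of $E'$ nearest to $\bar p$ lies in this box as well. The box has diameter $D$, so $\bar p$ and $\bar q$ share an $\ell$-cube. Hence

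$$|i-j|\le5\cdot3^{m\ell}+2D\le137D^2/s.\qquad∎$$

### 4.2 From a Path to a UOT Instance

Fix an $(m,L,\sigma)$-path with $m\le\min\{3,d-1\}$, and put $\varepsilon=\sigma/(8L^2)$. Then $\varepsilon N\le1$. This is clear for the trivial path, and otherwise follows from (10) applied to the endpoints.

Write $x=(s,z,w)\in\mathbb R^m\times\mathbb R\times\mathbb R^{d-m-1}$. The targets and their potentials are

$$y_j=\big(t_j/L,\ (-1)^j,\ 0\big),\qquad v_j=d+\varepsilon j,\qquad0\le j\le N,$$

so that

$$c(x,y_j)=L^{-2}|Ls-t_j|^2-2(-1)^jz+z^2+1+|w|^2.\tag{12}$$

The source will be carried by the following sets, in each of which $w$ ranges over $[0,1]^{d-m-1}$:

$$\begin{aligned}A_-&=\{s\in[-1,0]^m,\ z\in[1,2]\},\\ A_j&=\Big\{\big|Ls-\tfrac{t_j+t_{j+1}}2\big|\le\tfrac18,\ \ 0<c(x,y_{j+1})-c(x,y_j)<\varepsilon\Big\},\qquad0\le j<N,\\ A_+&=\{s\in[1,2]^m,\ (-1)^Nz\in[d+3,d+4]\}.\end{aligned}$$

By (12), for fixed $(s,w)$ the coordinate $z$ in $A_j$ ranges over a subinterval of $[-1,1]$ of length $\varepsilon/4$. Hence

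$$\mathrm{vol}(A_j)\asymp\varepsilon L^{-m}\asymp\sigma L^{-m-2}.\tag{13}$$

All these sets and all targets lie in a centered ball whose radius $R\ge2$ depends only on $d$.

Let $T(x)$ be the target minimizing $c(x,y_j)$, and let $S(x)$ be the target minimizing $c(x,y_j)-v_j$.

**Lemma 12.** *Both minimizers are unique on the sets above, and*

$$(T,S)=(y_0,y_0)\text{ on }A_-,\qquad(y_j,y_{j+1})\text{ on }A_j,\qquad(y_N,y_N)\text{ on }A_+ .$$

*In particular, the sets are disjoint.*

*Proof.* Let $x\in A_j$ and $i\in\{j,j+1\}$. Let $k\ne i$ have the same parity as $i$. The vector $q=t_k-t_i$ is a nonzero integer vector with even coordinate sum, so $|q|_\infty\le|q|^2/2$. Also, $Ls-t_i$ is within $1/8$ of half a signed coordinate vector. Therefore

$$|Ls-t_k|^2-|Ls-t_i|^2\ge|q|^2-|q|_\infty-|q|/4\ge|q|^2/4 .$$

By (10) and (12), $c(x,y_k)-c(x,y_i)\ge2\varepsilon|k-i|>|v_k-v_i|$. So only $j$ and $j+1$ can attain either minimum, and the definition of $A_j$ decides between them as claimed.

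On $A_-$, the difference $c(x,y_k)-c(x,y_0)$ is at least $|t_k|^2/L^2\ge8\varepsilon k$ for even $k$, and at least $4$ for odd $k$. For $k>0$ it thus exceeds $v_k-v_0$. On $A_+$, the same comparison shows that $y_N$ is the unique nearest target, and $v_N$ is the largest potential. ∎

It remains to choose masses for which $T$ solves OT and $S$ solves UOT.

**Proposition 13.** *Let $\tau\ge N$, and let $\alpha_-,\alpha_0,\dots,\alpha_{N-1},\alpha_+$ be any probability measures on the corresponding sets. There is a probability measure $\mu$, a mixture of these with weights $\asymp1$ on $\alpha_\pm$ and $\asymp1/\tau$ on each $\alpha_j$, such that for $\nu=T_\#\mu$:*

1. *the unique OT plan is induced by $T$;*
2. *the unique UOT plan is induced by $S$, and its first marginal is equivalent to $\mu$;*
3. *$S_\#\mu$ has density $e^{O(1/\tau)}$ with respect to $\nu$.*

*Moreover, $\mathrm{Err}(\gamma_\tau)\ge4\mu(S\ne T)\gtrsim N/\tau$.*

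*Proof.* Put $u(x)=\min_j\{c(x,y_j)-v_j\}$ and $v(y_j)=v_j$, and let

$$\theta(x)=v(S(x))-u(x)=2v(S(x))-c(x,S(x)).$$

We have $|\theta|\lesssim1$ on all the sets. On $A_-$ we have $c(x,y_0)\le d$, so $\theta\ge1$. On $A_+$ we have $c(x,y_N)\ge(d+2)^2$ and $v_N\le d+1$, so $\theta\le-1$.

For each index let $\kappa_\bullet=\int e^{\theta/\tau}d\alpha_\bullet$, and define

$$a_0=\kappa_--1,\qquad a_{j+1}=\kappa_ja_j\quad(0\le j<N),\qquad a_+=\frac{a_N}{1-\kappa_+}.$$

The bounds on $\theta$ give $a_0\asymp1/\tau$, $1-\kappa_+\asymp1/\tau$ and $\kappa_j=e^{O(1/\tau)}$. Since $N\le\tau$, we get $a_j\asymp1/\tau$ for all $j$, and $a_+\asymp1$. Let

$$\mu=\frac1Z\Big(\alpha_-+\sum_{j<N}a_j\alpha_j+a_+\alpha_+\Big),$$

where $Z\asymp1$ normalizes the mass. The map $T$ sends each point to its unique nearest target, which proves claim 1.

The measure $Z\nu$ has mass $1+a_0$ at $y_0$, mass $a_j$ at $y_j$ for $0<j<N$, and mass $a_+$ at $y_N$. By Lemma 12, the identities $\kappa_-=1+a_0$, $\kappa_{j-1}a_{j-1}=a_j$ and $a_N+\kappa_+a_+=a_+$ say precisely that

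$$\int_{\{S=y_j\}}e^{\theta/\tau}\,d\mu=\nu(\{y_j\}),\qquad0\le j\le N.\tag{14}$$

Multiplying by $e^{-v_j/\tau}$ gives the hypothesis of Lemma 2, and hence claim 2. Claim 3 follows from (14) and $|\theta|\lesssim1$. Finally, $|S-T|\ge2$ on each of the $N$ slabs. ∎

### 4.3 Sharpness of the Approximation Error

**Theorem 14.** *For each $d\ge1$ there are $M_d,c_d>0$ with the following property. For all $n\in\{2,\dots,\infty\}$, $\tau\ge2$ and $0\le h\le c_d\Phi_d(n,\tau)$, there are $\mu,\nu$ satisfying (A1)–(A3) with $M=M_d$ such that*

$$\mathrm{Err}(\gamma_\tau)\ge c_d\,\Phi_d(n,\tau).$$

*The target is finitely supported, and the OT and UOT plans are unique and induced by maps. If $h>0$, then $\mu$ is carried by $h\mathbb Z^d$.*

*Proof.* Put $\Lambda=\tau\Phi_d(n,\tau)$. If $d\ge2$, let $m=\min\{d-1,3\}$, let $k\ge1$ be the largest integer with $6\cdot3^{mk}\le\Lambda$, and take the path of Lemma 11. If $d=1$ or no such $k$ exists, then $\Lambda\lesssim1$ and we take the trivial path, with $m=0$. In all cases

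$$N+1\le n,\qquad N\le\tau,\qquad N\asymp L^m\gtrsim\Lambda .$$

We also have $L^{m+2}/\sigma\lesssim\tau$. This is clear for the trivial path. For the others, the definition of $\omega_d$ gives

$$\frac{L^{m+2}}\sigma\asymp\begin{cases}3^{3k}\le\Lambda^3\le\tau,&m=1,\\ 3^{4k}k^2\lesssim\Lambda^2\log^2\tau\le\tau,&m=2,\\ 3^{6k}\le\Lambda^2\le\tau,&m=3.\end{cases}$$

By (13), it follows that

$$\mathrm{vol}(A_j)\gtrsim1/\tau,\qquad\varepsilon\gtrsim L^m/\tau\gtrsim\Phi_d(n,\tau).\tag{15}$$

Apply Proposition 13 with penalty $R^2\tau$, and then divide all coordinates by $R$. The result is an instance in $B$ with penalty $\tau$ and $\mathrm{Err}\gtrsim N/\tau\gtrsim\Phi_d(n,\tau)$. It remains to choose the measures $\alpha_\bullet$ so that (A2) holds.

If $h=0$, take them uniform. Each slab has mass $\asymp1/\tau$ and volume $\gtrsim1/\tau$, and $A_\pm$ have volume one. The density is therefore bounded in terms of $d$.

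If $h>0$, take them uniform on the points of $Rh\mathbb Z^d$ in each set. For small $c_d$, (15) makes $Rh$ a small multiple of $\varepsilon$, and $\varepsilon\le1/(8L)$. Counting first in $(s,w)$ and then in $z$ shows that each set $A$ contains $\gtrsim\mathrm{vol}(A)/h^d$ grid points. Every atom of $\mu$ thus has mass $O(h^d)$, which implies (A2). ∎

Theorems 9 and 14 show that the worst-case error has order $\Phi_d(n,\tau)$ for every fixed $M\ge M_d$, whenever $h\le c_d\Phi_d(n,\tau)$.

### 4.4 Consequences for OT Retrieval and Stability

We first return to the setting of Nguyen et al. (2023), where both measures have at most $n$ atoms and no density condition is imposed. There the factor $n$ is necessary until the error is of order one.

**Corollary 15.** *For $d\ge2$, $n\ge3$ and $\tau\ge2$, there are probability measures on $B$ with at most $n$ atoms each whose OT and UOT plans are unique and satisfy*

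$$\|\gamma_\tau-\gamma\|\gtrsim\min\{1,n/\tau\},\qquad\mathrm{Err}(\gamma_\tau)\gtrsim\min\{1,n/\tau\}.$$

*Proof.* Use the straight path with $m=\sigma=1$ and $L=N=\min\{n-2,\lfloor\tau\rfloor\}$. Take each $\alpha_\bullet$ to be a point mass, and rescale as above. Both quantities are $\gtrsim\mu(S\ne T)$. ∎

Their retrieval method finishes with the rounding step of Altschuler et al. (2017). This step returns a coupling of $\mu$ and $\nu$ whose $\ell_1$ distance from the input is at most twice the marginal violation.

**Corollary 16.** *For finitely supported probability measures on $B$, let $\hat\gamma$ be the rounding of $\gamma_\tau$. Then*

$$\big|\mathrm{Err}(\hat\gamma)^{1/2}-\mathrm{Err}(\gamma_\tau)^{1/2}\big|\le16/\sqrt\tau .$$

*In particular, the grid examples of Theorem 14 satisfy $\mathrm{Err}(\hat\gamma)\gtrsim\Phi_d(n,\tau)$ once $\tau\Phi_d(n,\tau)$ exceeds a constant depending on $d$.*

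*Proof.* Lemma 3 gives $\|\hat\gamma-\gamma_\tau\|\le64/\tau$. The vector measures $T_{\hat\gamma}\,\mu$ and $T_{\gamma_\tau}\mu'$ then differ by at most $64/\tau$, and so do $\mu$ and $\mu'$. Hence $\int|T_{\hat\gamma}-T_{\gamma_\tau}|\,d\mu\le128/\tau$. Both maps take values in $B$, so their squared $L^2(\mu)$ distance is at most $256/\tau$. ∎

The next consequence concerns balanced OT alone. Write $T_\nu$ for the Brenier map from $\mu$ to $\nu$.

**Corollary 17.** *Fix $M\ge M_d$, and let $0<\delta\le1/2$. Over probability measures $\mu,\nu,\nu'$ on $B$ such that $\mu$ has density at most $M$ and $\|\nu-\nu'\|\le\delta$,*

$$\sup\|T_\nu-T_{\nu'}\|_{L^2(\mu)}^2\asymp\omega_d(\delta).$$

*The order is unchanged if we require $|d\nu'/d\nu-1|\le\delta$.*

*Proof.* The upper bound is Theorem 8. For the lower bound, use the example of Theorem 14 with $n=\infty$, $h=0$ and $\tau=C/\delta$, and put $\nu'=S_\#\mu$. Since $S(x)$ minimizes $c(x,\cdot)-v$, we have $S=T_{\nu'}$. If $C$ is large enough in terms of $d$, claim 3 of Proposition 13 gives $|d\nu'/d\nu-1|\le\delta$. ∎

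The examples so far depend on $\tau$. The last corollary, proved in Appendix B, shows that the rate cannot be improved by allowing the constant to depend on the measures.

**Corollary 18.** *Let $d\ge2$, and let $\eta(\tau)>0$ tend to zero as $\tau\to\infty$. There are probability measures $\mu,\nu$ on $B$, with $\mu$ of bounded density, such that*

$$\limsup_{\tau\to\infty}\frac{\mathrm{Err}(\gamma_\tau)}{\eta(\tau)\,\omega_d(1/\tau)}=\infty .$$

## 5 Conclusion

For the squared Euclidean cost on a ball and bounded source densities, the worst-case error of the UOT map has order $\min\{n/\tau,\omega_d(1/\tau)\}$. The marginals converge at rate $1/\tau$ regardless of $n$, but for $d\ge2$ a long chain of targets can repeat this error at every atom. The dimension determines how long such a chain can be.

Our examples use densities that vanish between thin slabs, so they give no lower bound for densities bounded below on a fixed convex domain. We have also not determined how the constants depend on $d$.

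## Appendix A. Proof of Lemma 6

We may assume $N\ge5$, since $2D^2\ge N-1$. Define

$$\rho(z)=\min_i|z-z_i|,\qquad V(z)=\min_i\{i+3|z-z_i|^2\}.$$

If $i$ attains the minimum in $V(z)$ and $j$ attains it in $\rho(z)$, then

$$3|z-z_i|^2\le3\rho^2+|z_i-z_j|^2\le5\rho^2+2|z-z_i|^2 .$$

Thus $|z-z_i|\le\sqrt5\rho$. It follows that $V(z_i)=i$, that $|\nabla V|\le14\rho$ almost everywhere, and that $|V-i|\le7r^2$ on $B(z_i,r)$.

For a half-open interval $I\subset[1,N]$ and $r>0$, put

$$W_r(I)=\int_{\{V\in I\}}(1-\rho/r)_+\,dz .$$

Let $J=\lfloor\log_4(N-1)\rfloor$. For $1\le j\le J$, let $\beta_j$ be the infimum of $4^{-j}W_{2^j}(I)$ over such intervals of length $4^j$.

An interval of length $4$ contains $[i-1,i+1]$ for some integer $i$, so $\{V\in I\}$ contains $B(z_i,1/3)$. This gives $\beta_1\ge1/16$.

Now let $j<J$, let $r=2^j$, and let $I$ have length $4r^2$. Set $\Omega=\{V\in I,\ \rho\le3r/2\}$. Comparing the two weights gives

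$$W_{2r}(I)-W_r(I)\ge\frac1{6r}\int_\Omega\rho.\tag{16}$$

Let $\chi_1$ equal $1$ on $[0,r]$, decrease linearly to $0$ at $3r/2$, and vanish beyond. Let $\chi_2$ equal $1$ on the middle half of $I$, decrease linearly to $0$ at the ends of $I$, and vanish outside. The function $\zeta=\chi_1(\rho)\chi_2(V)$ is Lipschitz and vanishes outside $\Omega$. Almost everywhere on $\Omega$,

$$|\nabla\zeta|\le\frac2r\mathbf 1_{\{\rho\ge r\}}+\frac{14\rho}{r^2}\le\frac{16\rho}{r^2}.$$

Also, $\zeta=1$ where $\rho\le r$ and $V$ lies in the middle half of $I$. This set has area at least $2r^2\beta_j$. The planar Sobolev inequality $\|\zeta\|_2\le\|\nabla\zeta\|_1$ and (16) yield

$$r\sqrt{\beta_j}\le\frac{96}r\big(W_{2r}(I)-W_r(I)\big).$$

Splitting $I$ into quarters gives $W_r(I)\ge4r^2\beta_j$. Therefore

$$\beta_{j+1}\ge\beta_j+\sqrt{\beta_j}/384 .$$

Since $\beta_j\ge1/16$, this implies $\sqrt{\beta_{j+1}}\ge\sqrt{\beta_j}+10^{-3}$, and so $\beta_J\gtrsim J^2$.

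Finally, the integrand of $W_{2^J}$ is supported in a square of side $D+2^{J+1}\le4D$. Hence $4^JJ^2\lesssim D^2$, which proves the lemma. ∎

## Appendix B. Proof of Corollary 18

We place one example at each scale, a device also used by Letrouit (2025). For $i\ge1$, let $\ell_i=2^{-i}/16$, and let $B_i$ be the ball of radius $\ell_i$ centered at $2^{-i}e_1$. For $i<j$, the distance between $B_i$ and $B_j$ is at least $6\ell_i$.

In $B_i$ put a scaled copy $(\mu_i,\nu_i)$ of the example of Theorem 14 with $n=\infty$, $h=0$ and a penalty $\tau_i$ to be chosen. Give both measures mass $w_i=\ell_i^d/\sum_j\ell_j^d$. Then $\mu=\sum\mu_i$ has bounded density, and its OT map to $\nu=\sum\nu_i$ is still the nearest-target map.

We claim that UOT decouples over the balls for every $\tau$. In a fixed ball, minimize

$$\int e^{-u/\tau}d\mu_i+\int e^{-v/\tau}d\nu_i,\qquad u(x)=\min_y\{c(x,y)-v(y)\},$$

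over functions $v$ on the finitely many atoms $y$ of $\nu_i$. This function of $v$ is coercive. It is differentiable because ties are $\mu_i$-null. Its first-order condition is the marginal condition of Lemma 2.

By Lemma 3 and scaling, the resulting plan has mass at most $w_i$. Hence each of $u$ and $v$ is nonnegative at some point of $B_i$. Since $u+v\le c\le4\ell_i^2$, both are at most $4\ell_i^2$. Every source point and every target atom belongs to a pair with $u+v=c$, so both are also at least $-4\ell_i^2$.

Between different balls $B_i$ and $B_j$ we therefore have $u+v\le4\ell_i^2+4\ell_j^2<c$. Lemma 2 applies to the combined potentials and proves the claim.

At $\tau=\ell_i^2\tau_i\ge2$, the ball $B_i$ alone contributes

$$\mathrm{Err}(\gamma_\tau)\ge c_d\,w_i\ell_i^2\,\omega_d(1/\tau_i)\ge b_i\,\omega_d(1/\tau),$$

where $b_i>0$ does not depend on $\tau_i$. Choose $\tau_i$ so large that $\ell_i^2\tau_i\ge i+1$ and $\eta(\ell_i^2\tau_i)\le b_i/i$. ∎
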